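# Control Barrier Functions for Step-$s$ Nonholonomic Systems with Nonvanishing Noise: The Sharp Worst-case Input Exponent Is $(s+1)/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic control barrier function converts an input bound $U$ into a safety probability. If the input acts across the boundary of the safe set, the risk from depth $d$ decays like $e^{-cUd}$, and a feedback of order $1/d$ gives safety with probability one. For a nonholonomic system, topology often forces all input directions to be tangent to the boundary somewhere. We study systems whose input fields span the state space with Lie brackets of length at most $s\ge2$, and whose diffusion coefficient is smooth and nowhere zero. One Wiener process is enough. For every smooth bounded safe set, we construct smooth barrier functions and smooth time-invariant feedback laws with risk at most $\exp(-cUd^{(s+1)/2})$, for small $d$ and $Ud^{(s+1)/2}\ge1$. We also obtain safety with probability one from a feedback of order $d^{-(s+1)/2}$. For every $s$, an example shows that no adapted input improves either exponent. For the Brockett integrator in a ball, with additive noise having a vertical component, the exact exponent is $3/2$.

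## 1 Introduction

A control barrier function (CBF) turns a safety requirement into a pointwise inequality on the input [2]. Stochastic versions are studied by Clark [3], Wang et al. [4], and Nishimura and Hoshino [1]. For a safe set $\{h>0\}$, the paper [1] introduces an almost sure reciprocal CBF (AS-RCBF), which gives safety with probability one. It also introduces a stochastic zeroing CBF (ZCBF), which gives the safety probability $1-e^{-bh(x_0)}$.

In the scalar example of [1], the gain $b$ is proportional to the input bound, and the almost surely safe feedback grows like $1/h$. So et al. [5] show that slower powers fail in one dimension. The same rate occurs in the fully actuated problem of Lasry and Lions [6].

The second example of [1] is a Brockett integrator driven by one Wiener process. It uses a special function from [7], since the design requires an extra inequality wherever $L_gh=0$. Such points often cannot be avoided. For deterministic systems, Kvalheim and Koditschek [8] and de Sa and Ames [9] prove topological obstructions to strict safety under continuous feedback. The example therefore raises two questions. Which safe sets of a noisy nonholonomic system admit the CBFs of [1], and how much input do they need?

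Several earlier results bear on these questions. Colombo et al. [10] use brackets to handle deterministic state constraints. Specially designed noise overcomes topological obstructions in [7, 11]. Pradhan and Yüksel [12] prove near optimality of smooth policies for nondegenerate diffusions, and Vahs and Tumova [13] study nonsmooth stochastic CBFs. In our problem the noise is prescribed and may have rank one. We know of no earlier sharp input bound in this setting.

Our contributions are as follows. Throughout the positive results, the noise is nowhere zero. First, we show that nonsmooth barrier functions of maximum type can be smoothed without increasing the input bound. Second, for input fields of step at most $s$, we construct stochastic ZCBFs and AS-RCBFs on every smooth bounded safe set, with input exponent $(s+1)/2$. If no growth bound is required, every open set admits an AS-RCBF. Third, we prove lower bounds for all adapted inputs. They show that the exponent is optimal over the class of step-$s$ systems. For an individual step-two system, it is optimal whenever the noise crosses the boundary at a point where the inputs do not.

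Section 2 fixes the setting, and Section 3 explains the difficulty with an example. Section 4 states the results, Section 5 applies them, and Section 6 lists their limitations. The proofs are in the Appendix.

## 2 Preliminary

### 2.1 Notations

Smooth means $C^\infty$, and $|\cdot|$ is the Euclidean norm. For a matrix field $F$ with columns $F_i$, the row vector $L_Fy$ has entries $\nabla y\cdot F_i$. The flow of a vector field $Y$ is $e^{tY}$. Positive constants $c$, $C$ and $d_0$ depend only on the system and the safe set, and may change from line to line.

### 2.2 Target system and barrier functions

We consider
$$dX_t=\{f(X_t)+g(X_t)u_t\}\,dt+\sigma(X_t)\,dW_t,\qquad X_t\in\mathbb R^n,\tag{1}$$
where $f$ is locally Lipschitz, and $g=(g_1,\dots,g_m)$ and $\sigma=(\sigma_1,\dots,\sigma_r)$ are smooth. Here $u$ is the total input, which [1] splits into a pre-input and a compensator.

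An *adapted input* is a progressively measurable, locally integrable process for which (1) has a solution up to the exit time under consideration. It may be defined on any filtered probability space satisfying the usual conditions. We use two assumptions.

- **(A1)** $\sigma(x)\ne0$ for every $x$.
- **(A2)** For some integer $s\ge2$, the fields $g_i$ and their Lie brackets of length at most $s$ span $\mathbb R^n$ at every point.

Put
$$\mathcal Ay=L_fy+\tfrac12\operatorname{tr}[\sigma\sigma^T\nabla^2y],\qquad \mathcal L^uy=\mathcal Ay+(L_gy)u,\qquad H(y)=\tfrac12|L_\sigma y|^2 .$$
For a scalar function $\theta$,
$$\mathcal L^u\theta(y)=\theta'(y)\mathcal L^uy+\theta''(y)H(y).\tag{2}$$

**Definition 1 (after [1]).** An *AS-RCBF* on an open set $\chi$ is a $C^2$ function $B:\chi\to(0,\infty)$ with compact sublevel sets such that $\mathcal L^\phi B\le\gamma B$ for some continuous feedback $\phi$ and some $\gamma>0$. A $C^2$ function $y$ is a *stochastic ZCBF with gain $b$* on an open set if $\mathcal L^\phi y\ge bH(y)$ there for some continuous $\phi$.

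The feedback of an AS-RCBF keeps every solution starting in $\chi$ inside $\chi$ for all time with probability one [1, Theorem 2]. We impose the ZCBF inequality only on a collar of the boundary, which is all that the probability estimate needs.

## 3 Motivating Example

### 3.1 An input acting across the boundary

Consider $dX_t=u_t\,dt+\sigma_0\,dW_t$ on $\mathbb R$, with $h(x)=x$ and $|u|\le U$. As in [1], the input $u=U$ makes $h$ a stochastic ZCBF with gain $2U/\sigma_0^2$. The probability of reaching zero from depth $d$ is then at most $e^{-2Ud/\sigma_0^2}$. Without the input bound, $u=\sigma_0^2/h$ makes $1/h$ a supermartingale.

### 3.2 Inputs tangent to the boundary

Now take the Brockett integrator of [1],
$$f=0,\qquad g_1=(1,0,x_2)^T,\qquad g_2=(0,1,-x_1)^T,\qquad \sigma=(c_1,0,c_2)^T\ne0,\tag{3}$$
and the unit ball, with $h=(1-|x|^2)/2$. On the $x_3$-axis we have $L_gh=0$, so every input gives
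$$\mathcal L^uh=-\frac{|\sigma|^2}{2},\qquad \mathcal L^u\frac1h=\frac{|\sigma|^2}{2h^2}+\frac{c_2^2x_3^2}{h^3}.$$
Thus $h$ is not a stochastic ZCBF near the boundary for any gain, and $1/h$ is not an AS-RCBF.

A heuristic suggests what to expect. At depth $d$ below a pole, the horizontal section of the ball has radius of order $\sqrt d$. The vertical speed $x_2u_1-x_1u_2$ is therefore at most of order $U\sqrt d$. Substituting this speed in the scalar formula gives the risk $\exp(-cUd^{3/2})$. To attain it, the state must leave the axis quickly. We will show that the noise allows a smooth feedback to achieve this rate.

## 4 Main Claim

### 4.1 Definitions of a safe set and its risk

A nonempty set $\chi=\{h>0\}$ is a *regular safe set* if $h$ is smooth and, for some fixed $\mu>0$, the set $\{h\ge-2\mu\}$ is compact and $\nabla h\neq0$ on $S=\{|h|\le2\mu\}$. A point $p\in\partial\chi$ is *characteristic* if $L_gh(p)=0$.

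Let $\tau$ be the first exit time from $\chi_\mu=\{0<h<\mu\}$. For $x_0\in\chi_\mu$, the *risk* of an input is
$$\mathcal R(x_0,u)=\mathbb P_{x_0}\big(\tau<\infty,\ h(X_\tau)=0\big).$$
Its complement is the probability of transient safety studied in [1]. The optimal risk from depth $d$ under the bound $U$ is
$$R(d,U)=\sup_{d\le h(x_0)<\mu}\ \inf_{|u|\le U}\mathcal R(x_0,u),$$
where the infimum runs over all adapted inputs.

### 4.2 Smoothing a nonsmooth barrier function

Let $O\subset\mathbb R^n$ be open, and let $\Gamma:O\times\mathbb R^n\to\mathbb R$ be continuous. Consider
$$\mathcal Ay(x)>\Gamma(x,\nabla y(x)).\tag{4}$$
Strict feasibility of the ZCBF inequality under $|u|\le U$ is the case $\Gamma(x,v)=\frac b2|\sigma^Tv|^2-U|g^Tv|$. This function need not be convex in $v$, so averaging solutions can destroy (4).

**Definition 2.** A *lower support* of $y$ at $x$ is a smooth function $F$ such that $F\le y$ near $x$ and $F(x)=y(x)$. A continuous function satisfies (4) *in the support sense* if, at every point, it has a lower support satisfying (4) at that point.

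For example, a maximum of finitely many smooth solutions has this property.

**Theorem 1.** *Assume (A1). Let $y$ satisfy (4) on $O$ in the support sense, and let $\epsilon:O\to(0,\infty)$ be continuous. Then (4) has a smooth solution $\tilde y$ on $O$ with $y<\tilde y<y+\epsilon$.*

**Remark 1.** The proof uses the gluing method of Richberg [14]. Harvey, Lawson and Pliś [15] develop that method for convex inequalities and discuss a nonconvex example. We replace convexity by a correction that is small in $C^1$ but has a large Itô term wherever two pieces meet. The use of an Itô term at points where $L_gy=0$ is also the idea behind the explicit function in [7].

### 4.3 Stochastic ZCBFs under an input bound

Every regular defining function can be changed slightly into a stochastic ZCBF with any large gain.

**Theorem 2.** *Assume (A1) and (A2), and let $\chi$ be a regular safe set. For every $d\in(0,d_0]$ and $b\ge1$, there are smooth $\tilde h$ and $\phi$ on $\{|h|<2\mu\}$ such that*
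$$h-\frac d2<\tilde h<h,\qquad \mathcal L^\phi\tilde h>bH(\tilde h)+1,\qquad |\phi|\le Cb\,d^{-(s-1)/2}.\tag{5}$$
*Under this feedback, $\mathbb E\tau<\infty$ and $\mathcal R(x_0,\phi)\le e^{-b(h(x_0)-d/2)}$ for every $x_0\in\chi_\mu$.*

**Corollary 1.** *Under the same assumptions, let $d\le d_0$ and $Ud^{(s+1)/2}\ge1$. There is a smooth time-invariant feedback with $|\phi|\le U$ such that*
$$\mathcal R(x_0,\phi)\le\exp\big(-cUd^{(s+1)/2}\big)\qquad\text{whenever } d\le h(x_0)<\mu.$$

### 4.4 Reciprocal CBFs and safety with probability one

For unbounded inputs, the shape of the safe set presents no obstruction.

**Theorem 3.** *Assume (A1) and (A2).*

1. *Every nonempty open set $\chi\subset\mathbb R^n$ admits a smooth AS-RCBF with a smooth feedback, for any prescribed $\gamma>0$.*
2. *If $\chi$ is a regular safe set, it admits a smooth AS-RCBF with a smooth feedback such that*
$$\frac1h<B<\frac3h,\qquad |\phi|\le Ch^{-(s+1)/2}\qquad\text{on }\chi .$$

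### 4.5 Lower bounds for all adapted inputs

For $s\ge2$, consider the following system in power form [16] on $\mathbb R^{s+1}$, with the unit ball as safe set:
$$f=0,\quad g_1=e_1,\quad g_2=(0,1,x_1,\dots,x_1^{s-1})^T,\quad \sigma=e_{s+1},\quad h=\frac{1-|x|^2}2.\tag{6}$$

**Theorem 4.** *Let $\chi$ be a regular safe set, and suppose one of the following holds.*

- *(a) $L_\sigma h\ne0$ at some boundary point, and $k=1$.*
- *(b) $L_\sigma h\ne0$ at some characteristic point, and $k=3/2$.*
- *(c) The data are (6), and $k=(s+1)/2$.*

*Then for each $d\le d_0$ there is a point $x_d$ with $h(x_d)=d$ that has the following properties.*

1. *For every $U>0$, every adapted input with $|u|\le U$ satisfies*
$$\mathcal R(x_d,u)\ge\tfrac13\exp(-CUd^k).$$
2. *Every adapted input that keeps the solution from $x_d$ in $\chi$ with probability one satisfies*
$$\mathbb P_{x_d}\Big(\operatorname*{ess\,sup}_{0\le t\le1}|u_t|>cd^{-k}\Big)\ge\tfrac14 .$$

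The upper and lower bounds combine as follows.

**Corollary 2.** *Assume (A1) and (A2). Suppose that either $s=2$ and (b) holds, or (c) holds. Put $k=(s+1)/2$.*

1. *For $d\le d_0$ and $Ud^k\ge1$,*
$$\tfrac13e^{-CUd^k}\le R(d,U)\le e^{-cUd^k}.$$
2. *For large $b$, the infimum of the input bounds that allow $\mathcal R\le e^{1-bh(x_0)}$ from every $x_0\in\chi_\mu$ lies between $cb^k$ and $Cb^k$.*
3. *No AS-RCBF bounded above and below by positive multiples of $1/h$ has a feedback with $|\phi|=o(h^{-k})$ as $h\to0$.*

In these cases, memory, time dependence and discontinuous switching cannot improve the exponent attained by smooth CBFs.

## 5 Examples

### 5.1 Return to the Brockett integrator

System (3) satisfies (A1). It satisfies (A2) with $s=2$, because $[g_1,g_2]=-2e_3$. By Theorem 3, every open set can be made safe with probability one by a smooth, possibly unbounded, feedback. This holds for every $(c_1,c_2)\neq(0,0)$.

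For the ball, the poles are characteristic, and $|L_\sigma h|=|c_2|$ there. If $c_2\ne0$, Corollary 2 applies with $k=3/2$. The best gain in the guarantee $e^{1-bh(x_0)}$ then grows like $U^{2/3}$, and almost sure safety has the input rate $h^{-3/2}$.

For comparison, suppose that $L_gh\neq0$ on $S$. For large $U$, the feedback $U(L_gh)^T/|L_gh|$ makes $h$ a stochastic ZCBF with gain $cU$. This gives the exponent $1$ of case (a). However, $(-x_2,x_1,1)^T$ is orthogonal to both input fields. If there are no characteristic points, its tangential part is a nowhere vanishing vector field on $\partial\chi$. By the Poincaré–Hopf theorem, every boundary component must then be a torus.

**Remark 2.** Assumption (A1) cannot be deleted from Theorems 1 and 2. Take the ball and set $\sigma=0$ in (3). If (5) held with $d<\mu$, then $\tilde h$ would have no critical points. Put $D_t=\{h\ge2\mu\}\cup\{\tilde h\ge t\}$. The inclusion $D_\mu\subset D_0$ would be a homotopy equivalence factoring through the ball $\{h\ge\mu\}$. Thus $D_0$ would be contractible and strictly invariant under a smooth feedback. This is impossible for the Brockett integrator [8, Theorem 2 and Section 1.1]. The proof of Theorem 2 uses (A1) only through Theorem 1, so both statements would fail.

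### 5.2 Systems of higher step

For (6), the field $g_1$ and the brackets $\operatorname{ad}_{g_1}^jg_2=\partial_1^jg_2$, $0\le j\le s-1$, form a triangular basis. Hence (A2) holds, and (A1) is clear. At $x_1=0$, all shorter brackets have zero last component, so the step is exactly $s$.

By Corollary 2, a fixed risk below $1/3$ from depth $d$ requires an input of order $d^{-(s+1)/2}$, and this order suffices. With two inputs, the order is $d^{-2}$ in four states and $d^{-5/2}$ in five states.

## 6 Concluding Remarks

Under (A1) and (A2), the barrier functions of [1] exist for every regular safe set, with sharp worst-case input exponent $(s+1)/2$.

The constructions are not in closed form, and we bound the amplitude of the feedback but not its derivatives. We do not determine the exponent of every individual system and safe set. That question remains for $s\ge3$, and for $s=2$ when the noise is tangent to the boundary at every characteristic point.

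## Appendix: Proofs

### A.1 Proof of Theorem 1

We use the regularized maximum [15, Properties 2.1]. Given finitely many numbers $\vartheta_i>0$, there is a smooth convex function $M_\vartheta(t)$, nondecreasing in each variable, with
$$\sum_i\partial_iM_\vartheta=1,\qquad \max_it_i\le M_\vartheta(t)\le\max_i(t_i+\vartheta_i).$$
A variable $t_j$ can be deleted if $t_j+\vartheta_j\le\max_{i\ne j}(t_i-\vartheta_i)$. For one variable, $M_\vartheta$ is the identity.

**Step 1: local pieces.** At $x\in O$, take a lower support satisfying (4). Subtract a small multiple of $|\cdot-x|^2$, restrict to a small closed ball centered at $x$, and add a sufficiently small positive constant.

Using a compact exhaustion of $O$, we obtain countably many closed balls $Q_i'\subset Q_i$ and smooth functions $y_i$ on open sets $O_i\supset Q_i$. The balls $Q_i'$ cover $O$, the family $\{O_i\}$ is locally finite in $O$, and
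$$\begin{gathered}y_i\text{ satisfies (4) and }y_i<y+\epsilon\text{ on }Q_i,\\ y_i>y\text{ on }Q_i',\qquad y_i<y\text{ on }\partial Q_i.\end{gathered}\tag{7}$$
These conditions survive small $C^2$ perturbations of each $y_i$.

**Step 2: general position.** We arrange that, for $j<i$, $x\in Q_i\cap Q_j$ and $\sigma_\alpha(x)\ne0$,
$$\big(L_{\sigma_\alpha}^l(y_i-y_j)(x)\big)_{l=0}^n\ne0.\tag{8}$$
Proceed by induction on $i$. Let $\mathcal P$ be the space of polynomials of degree at most $n$. If $\sigma_\alpha(x)\neq0$, the map $P\mapsto(L^l_{\sigma_\alpha}P(x))_{l=0}^n$ sends $\mathcal P$ onto $\mathbb R^{n+1}$. Indeed, on the powers of $\xi\mapsto\sigma_\alpha(x)^T(\xi-x)$, it is triangular with nonzero diagonal.

Consider the pairs $(x,P)$ with $x\in O_i\cap O_j$ and $\sigma_\alpha(x)\neq0$ for which (8) fails after $y_i$ is replaced by $y_i+P$. They form a submanifold of codimension $n+1$, hence of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ has measure zero. There are finitely many pairs $(j,\alpha)$, so an arbitrarily small $P$ achieves (8) and preserves (7).

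**Step 3: the correction.** Let
$$E=\bigcup_{j<i}\{x\in Q_i\cap Q_j:y_i(x)=y_j(x)\}.$$
We claim that, for any positive continuous functions $e$ and $K$ on $O$, there is a smooth $w$ with
$$0\le w\le e,\quad|\nabla w|\le e,\quad\mathcal Aw\ge-e\ \text{ on }O,\qquad \mathcal Aw>K\ \text{ on }E.\tag{9}$$
The set $E$ is the union of the compact sets
$$E_{ij\alpha}=\{x\in Q_i\cap Q_j:\ y_i=y_j,\ |\sigma_\alpha|=\max_{\alpha'}|\sigma_{\alpha'}|\}.$$
By (A1), $\sigma_\alpha\ne0$ on $E_{ij\alpha}$. Fix one triple, and take a smooth cutoff $\zeta$ with compact support in $O_i\cap O_j$ that equals one near $Q_i\cap Q_j$. For $\delta>0$ and $0<\eta<1$, put
$$\psi_l=L^l_{\sigma_\alpha}\big(\zeta(y_i-y_j)\big),\qquad \eta_l=\eta^{3^{n-l}},\qquad w_{ij\alpha}=\delta\sum_{l=0}^{n-1}\Big(\sqrt{\eta_l^2+\psi_l^2}-\eta_l\Big).$$
This function is nonnegative and supported in $\operatorname{supp}\zeta$. It and its gradient are $O(\delta)$, uniformly in $\eta$. By (2) and $H(\psi_l)\ge\psi_{l+1}^2/2$,
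$$\mathcal Aw_{ij\alpha}\ge-\delta\sum_{l=0}^{n-1}|\mathcal A\psi_l|+\frac\delta2\sum_{l=0}^{n-1}\frac{\eta_l^2\,\psi_{l+1}^2}{(\eta_l^2+\psi_l^2)^{3/2}}.\tag{10}$$

By (8) and compactness, $\max_{l\le n}|\psi_l|>\eta$ on $E_{ij\alpha}$ when $\eta$ is small. At a point of this set, let $l$ be the least index with $|\psi_l|>\eta_l$. Since $\psi_0=0$, we have $l\ge1$ and $|\psi_{l-1}|\le\eta_{l-1}=\eta_l^3$. The positive term with index $l-1$ in (10) is therefore at least
$$\frac{\delta\,\eta_l^2}{2^{5/2}\eta_{l-1}}=\frac{\delta}{2^{5/2}\eta_l}\ge\frac\delta{6\eta}.$$

Number the triples by $N=1,2,\dots$. For the $N$th triple, first choose $\delta$ so that $w_{ij\alpha}$, $|\nabla w_{ij\alpha}|$ and $-\mathcal Aw_{ij\alpha}$ are at most $2^{-N}e$ for every $\eta$. Then choose $\eta$ so that $\mathcal Aw_{ij\alpha}>K+e$ on $E_{ij\alpha}$. The locally finite sum of these functions satisfies (9).

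**Step 4: gluing.** By (7) and local finiteness, choose a positive continuous $e\le1$ such that, for $x\in Q_i$ and $|v|\le e(x)$,
$$\mathcal Ay_i-e>\Gamma(x,\nabla y_i+v),\qquad y_i+e<y+\epsilon.\tag{11}$$
Choose a positive continuous $K$ such that
$$K(x)>\Gamma(x,v)-\mathcal Ay_i(x)\quad\text{if }x\in Q_i,\ \ |v|\le1+\max_{j:\,x\in Q_j}|\nabla y_j(x)|.\tag{12}$$
Take $w$ from (9). The open set $\mathcal N=\{\mathcal Aw>K\}$ contains $E$. Choose $\vartheta_i>0$ so small that

- $y_i-\vartheta_i>y$ on $Q_i'$, and $y_i+\vartheta_i<y$ on $\partial Q_i$;
- $y_i+\vartheta_i+e<y+\epsilon$ on $Q_i$;
- $\vartheta_i+\vartheta_j<|y_i-y_j|$ on the compact set $(Q_i\cap Q_j)\setminus\mathcal N$, for $i\ne j$.

Each $\vartheta_i$ is subject to finitely many conditions, so this is possible. Define
$$M(x)=M_\vartheta\big(y_i(x):x\in Q_i\big),\qquad\tilde y=M+w.$$
By the first condition, the variable $y_j$ can be deleted near every point of $\partial Q_j$. Hence $M$ is smooth. The first two conditions give $y<\tilde y<y+\epsilon$.

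Near a point outside $\mathcal N$, the third condition makes $M$ equal to a single $y_i$. There (4) follows from (9) and (11).

At a point of $\mathcal N$, the vector $\nabla M$ is a convex combination of the $\nabla y_i$. Convexity of $M_\vartheta$ gives $\mathcal AM\ge\min_i\mathcal Ay_i$, over the indices with $x\in Q_i$. There (4) follows from $\mathcal Aw>K$ and (12). ∎

### A.2 Two lemmas

The first lemma is Artstein's selection argument [17].

**Lemma 1.** *Let $y$ be smooth on an open set, and let $U>0$ and $\Lambda$ be continuous there. If $\mathcal Ay+U|L_gy|>\Lambda$, there is a smooth $\phi$ with $|\phi|<U$ and $\mathcal L^\phi y>\Lambda$.*

*Proof.* Near each point, a constant input satisfies both strict inequalities. Both conditions are convex in the input, so a smooth partition of unity combines these constants. ∎

The second lemma produces the exponent. Obtaining nonsmooth Lyapunov-type functions by optimizing over trajectories is a classical idea; see, for example, [18]. The penalty below is chosen to give error $O(\rho^2)$ together with uniform derivative bounds.

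**Lemma 2.** *Assume (A2). Let $h$ be smooth near a compact set $S$, with $\nabla h\ne0$ on $S$. For every sufficiently small $\rho>0$, there is a continuous $h^\rho$ on $S$ with*
$$h\le h^\rho\le h+C\rho^2 .$$
*At every interior point $x$ of $S$, it has a lower support $F$ with*
$$|L_gF(x)|\ge c\rho^{s-1},\qquad|\nabla F(x)|+|\nabla^2F(x)|\le C.\tag{13}$$
*The constants do not depend on $x$ or $\rho$.*

*Proof.* We use the commutator formula [19]. If $Z$ is a bracket of length $j\le s$ of the fields $\pm g_i$, then a composition of at most $N=N(s)$ flows $e^{\pm tg_i}$ equals $x+t^jZ(x)+O(t^{j+1})$, uniformly on compact sets.

A *word* $a$ consists of fields $Y_1,\dots,Y_N\in\{\pm g_i\}$ and durations $a_1,\dots,a_N\ge0$. Write
$$|a|=\sum_la_l,\qquad\Phi_a=e^{a_NY_N}\circ\dots\circ e^{a_1Y_1}.$$
For small $\rho\le1$, the paths with $|a|\le\rho$ starting near $S$ stay in a fixed compact set on which $h$ is smooth. The first two derivatives of $\Phi_a$ are uniformly bounded.

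By (A2), the maximum of $L_Zh$ over these brackets is bounded below on $S$ by a positive constant. Taking $t=\rho/N$, we obtain $c_0>0$ such that
$$\max_{|a|\le\rho}h(\Phi_ax)\ge h(x)+c_0\rho^s\qquad(x\in S).\tag{14}$$
Choose $A>0$ such that $L_gh$ varies by at most $A|a|$ along each of these paths. Then
$$h(\Phi_ax)-h(x)\le|a|\,|L_gh(\Phi_ax)|+A|a|^2.\tag{15}$$

Fix a smooth nondecreasing $\beta$ with $\beta(t)=0$ for $t\le(1+A)^2$ and $\beta(t)=t$ for large $t$. Set $\kappa=\min\{c_0/2,m^{-1/2}\}\rho^{s-1}$, and define
$$J(\xi,t)=h(\xi)-\kappa t-\rho^2\beta\Big(\frac{t^2|L_gh(\xi)|^2}{\rho^4}\Big),$$
$$F_a(x)=J(\Phi_ax,|a|),\qquad h^\rho=\max_{|a|\le\rho}F_a.$$
The set of words is compact, so $h^\rho$ is continuous. A word of length zero gives $h^\rho\ge h$. Fix $x$ and a maximizing word $a$. Then $F_a$ is a lower support at $x$.

*Size and derivatives.* Put $\omega=|a||L_gh(\Phi_ax)|/\rho^2$. By (15),
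$$0\le F_a(x)-h(x)\le\rho^2\{\omega+A-\beta(\omega^2)\}.$$
Thus $\omega\le C$ and $h^\rho\le h+C\rho^2$. At $(\xi,t)=(\Phi_ax,|a|)$, the argument of $\beta$ is bounded. Its $\xi$-gradient is at most $C\omega|a|/\rho^2\le C/\rho$, and its $\xi$-Hessian is at most $C/\rho^2$. The factor $\rho^2$ in $J$ now gives the second bound in (13).

*The maximizing word has positive length.* If $L_Yh(x)>\kappa$ for some $Y\in\{\pm g_i\}$, a sufficiently short flow along $Y$ has payoff greater than $h(x)$. Otherwise $|L_gh(x)|\le\sqrt m\,\kappa\le\rho$, because $s\ge2$. Then $|L_gh|\le(1+A)\rho$ along every admissible path from $x$, so the $\beta$-term vanishes. By (14), some word has payoff at least $h(x)+c_0\rho^s-\kappa\rho>h(x)$. In both cases, $|a|>0$.

*Slope.* Let $Y$ be the first field of $a$ with positive duration. Shorten this duration by a small $t>0$, and call the resulting word $a'$. Then $\Phi_{a'}x=\Phi_a(e^{-tY}x)$. The function $J$ decreases in its second argument at rate at least $\kappa$. Hence maximality gives
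$$F_a(x)\ge F_{a'}(x)\ge F_a(e^{-tY}x)+\kappa t.$$
Dividing by $t$ and letting $t\to0$ yields $L_YF_a(x)\ge\kappa$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Apply Lemma 2 on $S=\{|h|\le2\mu\}$, choosing $\rho$ so that its error bound $C\rho^2$ equals $d/4$. The function $y=h^\rho-d/2$ lies between $h-d/2$ and $h-d/4$. At their contact points, its lower supports satisfy
$$|\mathcal AF|+H(F)\le C,\qquad|L_gF|\ge cd^{(s-1)/2}.$$
Let $U=C'bd^{-(s-1)/2}$, with $C'$ sufficiently large. Since $b\ge1$, we have, in the support sense,
$$\mathcal Ay+U|L_gy|>bH(y)+1 .$$
Theorem 1 with $\epsilon=d/4$, followed by Lemma 1, gives (5).

The function $\tilde h$ is bounded on $\overline{\chi_\mu}$, and $\mathcal L^\phi\tilde h>1$. Dynkin's formula therefore gives $\mathbb E\tau<\infty$. As in [1, Theorem 4], formula (2) gives $\mathcal L^\phi e^{-b\tilde h}\le0$. Since $e^{-b\tilde h}>1$ on $\partial\chi$, optional stopping yields
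$$\mathcal R(x_0,\phi)\le e^{-b\tilde h(x_0)}\le e^{-b(h(x_0)-d/2)}.$$

For Corollary 1, take $b=Ud^{(s-1)/2}/C'$. If $d_0\le1/C'$, the hypothesis implies $b\ge1$. From depth at least $d$, the risk is at most $e^{-bd/2}$. ∎

### A.4 Proof of Theorem 3

**Part 1.** Take a smooth $P:\chi\to[0,\infty)$ with compact sublevel sets. Its critical values form a closed set, which has measure zero by Sard's theorem. For each integer $j\ge0$, choose an interval $[t_j-2\mu_j,t_j+2\mu_j]\subset(j,j+1)$ of regular values, and let $S_j$ be its preimage.

Apply Lemma 2 to $t_j-P$ on $S_j$, with error at most $\mu_j/2$, and call the result $y_j$. Let $\theta_j$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-\mu_j]$ and to $0$ on $[\mu_j,\infty)$. Extend $v_j=\theta_j(y_j)$ by $0$ where $P<t_j-2\mu_j$ and by $1$ where $P>t_j+2\mu_j$. The locally finite sum
$$\hat B=2+\sum_jv_j$$
is continuous, and $\hat B\ge\max\{2,P+1\}$.

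Outside the interiors of the $S_j$, the function $\hat B$ is locally constant. At an interior point of $S_j$, the function $-\hat B$ has a lower support $\hat F=\text{const}-\theta_j(F)$, with $F$ as in (13). By (2), there are constants $\kappa_j,C_j>0$ such that, at the contact point,
$$\mathcal A\hat F+U|L_g\hat F|\ge(U\kappa_j-C_j)|\theta_j'(F)|-C_j|\theta_j''(F)|.$$
Since $\theta_j'\le0$, every zero of $\theta_j'$ is a zero of $\theta_j''$. Thus $|\theta_j'|$ is bounded away from zero on the compact set $\{C_j|\theta_j''|\ge\gamma\}$. The right-hand side therefore exceeds $-\gamma$ whenever $U\ge U_j$, for some finite $U_j$.

Choose a positive continuous function $U$ with $U\ge U_j$ on $S_j$. Apply Theorem 1 to $-\hat B$ with $\epsilon=1$, and then apply Lemma 1. We obtain smooth $B$ and $\phi$ with
$$B>\max\{1,P\},\qquad\mathcal L^\phi B<\gamma\le\gamma B.$$

**Part 2.** Put $k=(s+1)/2$ and $\ell_j=2^{-j}\min\{1,\mu,d_0\}$ for $j\ge0$. Theorem 2 with $d=\ell_j/16$ and $b=12/\ell_j$ gives $h_j$ and $\phi_j$ such that
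$$h-\frac{\ell_j}{32}<h_j<h,\qquad\mathcal L^{\phi_j}h_j>\frac{12}{\ell_j}H(h_j),\qquad|\phi_j|\le C\ell_j^{-k}.$$
On $O=\{0<h<\ell_0\}$, define
$$B_j=\frac{\ell_j}{h_j^2}+\frac1{\ell_j}\quad\text{where }h_j>0,$$
and $B_j=\infty$ elsewhere. Let $\hat B=\inf_jB_j$.

Write $t_j=h/\ell_j$. We always have $hB_j\ge t_j+1/t_j\ge2$. At each point, some $t_j$ lies in $[1,2]$, and for this index
$$hB_j\le t_j+(32/31)^2/t_j<3.$$
Any index with $hB_j<3$ has $1/3<t_j<3$. Hence only finitely many indices matter locally. It follows that $\hat B$ is continuous, the infimum is attained, and $2/h\le\hat B<3/h$.

For a minimizing index, $h_j>\ell_j(1/3-1/32)>\ell_j/4$. By (2),
$$\mathcal L^{\phi_j}B_j=-\frac{2\ell_j}{h_j^3}\Big(\mathcal L^{\phi_j}h_j-\frac3{h_j}H(h_j)\Big)<0.$$
Also $|\phi_j|\le U(x):=C(3/h)^k$. Thus $y=-\hat B$ satisfies $\mathcal Ay+U|L_gy|>0$ in the support sense. Theorem 1 with $\epsilon=1/h$ and Lemma 1 give smooth $B_*$ and $\phi_*$ on $O$ with
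$$1/h<B_*<3/h,\qquad|\phi_*|<U,\qquad\mathcal L^{\phi_*}B_*<0.$$

Take a smooth $\zeta:\chi\to[0,1]$ equal to one for $h\le\ell_0/3$ and to zero for $h\ge\ell_0/2$. Set $B=\zeta B_*+2(1-\zeta)/h$ and $\phi=\zeta\phi_*$. The size bounds persist, and $\mathcal L^\phi B<0$ for $h<\ell_0/3$. On the remaining compact set, $\mathcal L^\phi B\le\gamma B$ for a sufficiently large $\gamma$. ∎

### A.5 Proof of Theorem 4

In each case we find a smooth function $z$ and constants $z_0,\nu,C_0>0$ with the following properties.

- (i) $z\ge h$ on $\chi$.
- (ii) $|L_gz|\le C_0z^{k-1}$ and $H(z)\ge\nu$ on $\chi\cap\{z<z_0\}$.
- (iii) For small $d$, some point $x_d$ satisfies $h(x_d)=d$ and $z(x_d)\le2d$.

In cases (a) and (b), let $p$ be the given boundary point, and put $z=h+|x-p|^2$. On $\chi$ we have $|x-p|\le\sqrt z$. Since $\nabla z(p)=\nabla h(p)$, the function $H(z)$ is bounded away from zero where $z$ is small. The function $L_gz$ is bounded, and in case (b) it satisfies $|L_gz|\le C|x-p|\le C\sqrt z$. Points on the inner normal at $p$ give (iii), because $|x_d-p|=O(d)$.

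In case (c), put $z=1+x_{s+1}$. In the ball, $h\le z(1-x_{s+1})/2\le z$ and $x_1^2\le1-x_{s+1}^2\le2z$. Therefore
$$|L_gz|=|x_1|^{s-1}\le(2z)^{(s-1)/2},\qquad H(z)=\tfrac12 .$$
On the negative $x_{s+1}$-axis inside the ball, $h\ge z/2$, which gives (iii).

Now assume $4d<\min\{z_0,\mu\}$. Fix $U>0$ and an adapted input, and start at $x_d$. Define
$$\tau_U=\inf\Big\{t:\int_0^t\mathbf 1_{\{|u_v|>U\}}\,dv>0\Big\}.$$
Let $T$ be the minimum of $\tau_U$ and the exit time from $\chi\cap\{z<4d\}$. Put
$$\lambda=\frac{1+\sup_\chi|\mathcal Az|+C_0U(4d)^{k-1}}\nu,\qquad q=e^{-2\lambda d}.$$
For almost every time before $T$, (2) and (ii) give
$$\mathcal L^ue^{-\lambda z}=\lambda e^{-\lambda z}\{\lambda H(z)-\mathcal L^uz\}\ge\lambda q^2 .$$
Since $z\ge0$ on $\bar\chi$, Dynkin's formula and (iii) yield
$$1\ge\mathbb E\,e^{-\lambda z(X_{t\wedge T})}\ge q+\lambda q^2\,\mathbb E[t\wedge T].$$
Consequently $\mathbb ET\le(1-q)/(\lambda q^2)\le2d/q^2$.

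Let $\mathcal E=\{z(X_T)<4d\}$. Letting $t\to\infty$ gives $q\le\mathbb P(\mathcal E)+q^2(1-\mathbb P(\mathcal E))$. Hence
$$\mathbb P(\mathcal E)\ge\frac q{1+q}\ge\frac q2,\qquad q\ge\exp(-Cd-CUd^k).\tag{16}$$
On $\mathcal E$, either $T=\tau_U$ or $X_T\in\partial\chi$. Moreover, $h\le z\le4d<\mu$ up to time $T$.

If $|u|\le U$, then $\tau_U=\infty$, so $\mathcal R(x_d,u)\ge\mathbb P(\mathcal E)$. For small $d$, (16) proves the first assertion.

If the input is safe with probability one, then $T=\tau_U$ almost surely on $\mathcal E$. Take $U=cd^{-k}$, with $c$ and $d_0$ small enough that $q\ge3/4$. Markov's inequality gives
$$\mathbb P(\tau_U<1)\ge\mathbb P(\mathcal E)-\mathbb ET\ge\frac38-\frac{32d}9\ge\frac14$$
for small $d$. This proves the second assertion. ∎

### A.6 Proof of Corollary 2

Part 1 combines Corollary 1 with the first assertion of Theorem 4.

For part 2, Theorem 2 with $d=2/b$ gives the guarantee with $U\le Cb^k$. Conversely, suppose the guarantee is achieved under the bound $U$. Theorem 4 with $d=3/b$ gives
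$$\tfrac13\exp\big(-CU(3/b)^k\big)\le e^{-2}.$$
Since $2>\log3$, it follows that $U\ge cb^k$.

For part 3, suppose that such $B$ and $\phi$ exist. Take a weak solution of the closed loop from $x_d$, which exists because the coefficients are continuous. The process $e^{-\gamma t}B(X_t)$ is a nonnegative supermartingale. Since $B$ is comparable to $1/h$, the maximal inequality gives
$$\mathbb P_{x_d}\Big(\min_{t\le1}h(X_t)\le\eta d\Big)\le C_Be^\gamma\eta ,$$
where $C_B$ does not depend on $d$ or $\eta$. Fix $\eta$ so that the right-hand side is less than $1/4$. With probability greater than $3/4$, the input on $[0,1]$ is then at most $\sup_{h\ge\eta d}|\phi|=o(d^{-k})$. For small $d$, this contradicts the second assertion of Theorem 4. ∎
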